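# A Note on Failure at Arbitrarily High Precision in the $l_p$ Minisum Location Problem with $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Weiszfeld procedure with $l_p$ distances stops if an iterate lands on a demand point. Brimberg and Chen showed that, for every $p\ge1$, the starting points leading to a singularity have measure zero. They inferred that the probability of failure vanishes as the precision increases. We show that $p\le2$ is the exact range of this inference. For every $p>2$ we construct planar problems, with specially chosen weights, in which the iterates rounded to $b$ binary places stop at a demand point after $O(\log b)$ steps, for all sufficiently large $b$. The starting points concerned do not depend on $b$ and fill any prescribed fraction, less than one, of the convex hull of the demand points. The final cost exceeds the optimum by any prescribed factor. In exact arithmetic the same demand point is a cluster point of the iterates. For $p>3$, three demand points with integer data suffice to stop the rounded procedure at a nonoptimal demand point with probability close to one.

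**Keywords**—Minisum location problem, Weiszfeld procedure, $l_p$ norm, Singular points, Rounding.

## 1. INTRODUCTION

Let $a_1,\dots,a_m\in\mathbb R^N$ be demand points with weights $w_i>0$, and let $\|\cdot\|$ denote the $l_p$ norm, $1\le p<\infty$. The single facility minisum problem is

$$\min\; W(x)=\sum_{i=1}^m w_i\|x-a_i\|. \tag{1}$$

Its best known solution method is the iteration of Weiszfeld [1]. Convergence to an optimum was established by Kuhn [2] for $p=2$ and by Brimberg and Love [3] for $1\le p\le2$, provided that no iterate is a singular point of the iteration. Chandrasekaran and Tamir [4] found Euclidean problems in which a continuum of starting points violates this proviso. The size of the exceptional set was studied further in [5–7].

Brimberg and Chen [8, Theorem 2] showed that the exceptional set has measure zero for every $p\ge1$. They concluded that a random start fails with a probability that tends to zero as the computations become more precise. In support, they reported double precision experiments, with $p$ as large as 25, in which no singular point was met.

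For $p>2$ the iteration can lose its descent property [3], and for large $p$ it does not converge in general [9]. Rodríguez-Chía and Valero-Franco [10] give a convergent modification. These facts leave the conclusion about singularities open, since a sequence can oscillate without ever approaching a demand point. Lai et al. [11,12] argue that singularities matter in practice, and design steps that escape from them. The failure exhibited in [11], which concerns powers of the Euclidean distance, uses one specially chosen start. We know of no earlier example in which a nonoptimal demand point captures a set of starts of positive measure at every sufficiently high precision.

Our purpose is to construct such examples for every $p>2$. They show that the theorem of [8] cannot be extended from sequences that hit a nonoptimal demand point to sequences that cluster at one, or to rounded sequences.

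Section 2 reviews the procedure, fixes a model in which the data are exact and the iterates are rounded, and checks that the conclusion of [8] holds for $p\le2$. Section 3 gives the example with three points for $p>3$. Section 4 proves the main result, Theorem 7. Two ingredients of that proof are classical: attracting cycles as an obstacle to convergence from almost every start, as for Newton's method [13], and the separation argument of moment theory [14]. The difficulty here is that the cycle must pass through a demand point, where the iteration is discontinuous.

## 2. REVIEW OF THE PROCEDURE AND THE ROUNDING MODEL

Throughout, $q=p-2$, and no coordinate takes the same value at all demand points. Put

$$\kappa_t(u)=\frac{|u_t|^{q}}{\|u\|^{q+1}},\qquad s_t(x)=\sum_i w_i\kappa_t(x-a_i),\qquad t=1,\dots,N. \tag{2}$$

The procedure is $x^{k+1}=T(x^k)$, where

$$T_t(x)=\frac1{s_t(x)}\sum_i w_i\kappa_t(x-a_i)\,a_{it}. \tag{3}$$

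For $p\ge2$ the singular set $S$ consists of the demand points, and $T(a_i)=a_i$. For $p<2$ it is the union of the hyperplanes $x_t=a_{it}$, and $T_t(x)=x_t$ on such a hyperplane. We call a coordinate *frozen* at $x$ if one of these conventions applies to it. A sequence is *regular* if it avoids $S$.

Let $\varepsilon=2^{-b}$. A *run with $b$ places* from $x^0$ is any sequence satisfying

$$x^{k+1}\in\varepsilon\mathbb Z^N,\qquad |x_t^{k+1}-T_t(x^k)|\le\tfrac34\varepsilon\quad\text{for all }t,k. \tag{4}$$

This includes evaluating $T$ with error at most $\varepsilon/4$ and then rounding to the nearest grid point. We regard the exact sequence as a run with $\varepsilon=0$. If a number $x$ is a rounded value of $y$ in the sense of (4), then

$$x=0\ \Rightarrow\ |y|\le\tfrac34\varepsilon,\qquad\quad x\ne0\ \Rightarrow\ |y|\ge\tfrac14\varepsilon\ \text{ and }\ \tfrac47\le x/y\le4. \tag{5}$$

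The map $T$ commutes with translations and dilations of the problem. Our examples can therefore be moved into $[1,2]^2$, where binary floating point numbers form a grid of this kind.

For $1\le p\le2$, Brimberg and Love [3] prove that $T$ is continuous and that every regular exact sequence converges to an optimal solution. Together with the usual descent argument, this gives the following.

**Proposition 1.** *Let $1\le p\le2$, and suppose that the exact sequence from $x^0$ is regular. For all sufficiently large $b$, no run with $b$ places from $x^0$ visits a nonoptimal demand point.*

**Proof.** The distance $\|x-a_i\|$ is a concave function of the squares $(x_t-a_{it})^2$. Bounding it by its linearization in the squares of the coordinates that are not frozen gives

$$W(T(x))\le W(x)-\tfrac12\sum_{t\text{ not frozen}}s_t(x)\,(T_t(x)-x_t)^2 .$$

Thus $W$ decreases strictly except at fixed points of $T$. A fixed point minimizes $W$ on the affine subspace determined by its frozen coordinates. There are finitely many such subspaces, so $W$ takes finitely many values at fixed points.

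Choose $\Delta>\min W$ below all the nonoptimal ones among these values. The compact set $\{W\le\Delta\}$ contains no nonoptimal demand point, and $W\circ T<\Delta$ on it. Hence no run can leave it when $\varepsilon$ is small. The exact sequence reaches $\{W<\Delta\}$ in finitely many steps without meeting the closed set $S$. By continuity, so does every run with small $\varepsilon$. ∎

Combined with the measure zero theorem of [8], this shows that for $p\le2$ and any absolutely continuous distribution of $x^0$, the probability of stopping at a nonoptimal demand point tends to zero.

From now on $N=2$ and $p>2$. Each $\kappa_t$ is then homogeneous of degree $-1$, even in each coordinate, and smooth off the axes. Away from the origin it is locally Hölder continuous with exponent $\alpha=\min\{q,1\}$. Moreover,

$$\kappa_t(u)\le\frac1{\|u\|},\qquad\text{and}\qquad \kappa_t(u)\ge\frac1{2|u_t|}\ \text{ if }|u_t|=\max\{|u_1|,|u_2|\}. \tag{6}$$

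## 3. A PROBLEM WITH THREE DEMAND POINTS

Consider $A=(0,0)$ and $B=(1,0)$, each of weight 20, and $C=(0,L)$, of weight 1. A demand point is optimal only if the gradient there of the remaining terms of $W$ has dual norm at most its weight. At $A$ this gradient is $-(20,1)$, and at $B$ its first component exceeds 20. Hence neither point is optimal.

Since $T$ maps the open rectangle $(0,1)\times(0,L)$ into itself, every start inside the triangle $ABC$ gives a regular exact sequence.

**Theorem 2.** *Let $p>3$ and $0<\gamma<1$. For every sufficiently large integer $L$ there are an open subset $G$ of the triangle $ABC$, of relative area greater than $1-\gamma$, and an integer $b_0$ such that, for all $x^0\in G$:*

*(a) the cluster points of the exact sequence are $A$ and $B$;*

*(b) every run with $b\ge b_0$ places stops at $A$ or $B$ within $O(b)$ iterations.*

**Proof.** Here $q>1$. Put $K=(q+1)/(q-1)$, and define $c\in(0,1)$ by $c^{q-1}=4^{-(q+2)}144^{-K}$. Write $\eta(x)=\min\{x_1,1-x_1\}$ and $\mu(x)=\min\{1,x_2\}$. For $L\ge2$ let

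$$\Omega=\{x:\ 0\le x_1\le1,\ \ 0<x_2\le L/2,\ \ \eta(x)\le c\,\mu(x)^K\}.$$

We first show that $\Omega$ is a trap. Let $x\in\Omega$ and $y=T(x)$. By (6), we have $1/(2L)\le\kappa_2(x-C)\le2/L$ and $10/x_2\le s_2(x)\le41/x_2$. Therefore

$$x_2/82\le y_2\le x_2/5. \tag{7}$$

In $s_1(x)$, the demand points on the nearer of the lines $x_1=0$ and $x_1=1$ contribute at most $21\eta(x)^q/x_2^{q+1}$. Those on the other line contribute at least $20\cdot2^{-q}/(1+x_2)^{q+1}$. Hence the distance from $y$ to that other line is at most

$$4^{q+1}\frac{\eta(x)^q}{\mu(x)^{q+1}}\le4^{q+1}c^q\mu(x)^K=\frac c4\Big(\frac{\mu(x)}{144}\Big)^K\le\frac{y_2}4. \tag{8}$$

Let $x'$ be a rounded value of $y$. Both 0 and 1 are grid values, so $0\le x_1'\le1$, and (5) applies to the distance from either line.

If $x_2'=0$, then (5) and (8) give $x'\in\{A,B\}$. Otherwise (5), (7) and (8) give

$$x_2/144\le x_2'\le\tfrac45x_2,\qquad \eta(x')\le4\eta(y)\le c\,\mu(x')^K,$$

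so $x'\in\Omega$. Thus a run with $b$ places that enters $\Omega$ stops at $A$ or $B$ within $O(b+\log L)$ further steps. An exact sequence in $\Omega$ alternates sides while $x_2$ and $\eta$ tend to zero, so its cluster points are $A$ and $B$.

It remains to show that most starts enter $\Omega$. Use the coordinates $u=\log(x_1/(1-x_1))$ and $v=x_2/(L-x_2)$. As $L\to\infty$, the map $T$ converges, locally uniformly on $\mathbb R\times(0,\infty)$, to

$$(u,v)\ \mapsto\ \big(-qu-\log(1+v^{q+1}/20),\ \ v/40\big). \tag{9}$$

Along an orbit $(u_k,v_k)$ of (9), we have $v_k\to0$. Since $q>1$, also $(-q)^{-k}u_k\to u_0-u^*(v_0)$ locally uniformly, for a continuous function $u^*$. Hence $|u_k|\to\infty$ off the graph of $u^*$.

In the coordinates $(x_1,x_2/L)$ the triangle does not depend on $L$. Choose a compact subset $E$ of its interior that misses this graph, and whose interior $G$ has relative area greater than $1-\gamma$. For some $k$, the $k$th iterate of (9) sends $E$ into a compact subset of $\{0<\eta<c,\ 0<v<1\}$. For large $L$ the same is true of $T^k$, and $x_2>1$ on $T^k(E)$. So $T^k(E)$ lies in the interior of $\Omega$. By continuity, every run from $E$ with large $b$ is in $\Omega$ at step $k$. ∎

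## 4. ANALYSIS FOR EVERY $p>2$

The preceding example depends on $q>1$. For general $p>2$ we construct a longer cycle through a demand point at the origin. The iterates will arrive there almost horizontally. The origin then dominates $T_1$ but has almost no weight in $T_2$, so the next iterate is thrown vertically to a point near $(0,1)$.

We first find a problem in which every step of the intended route is overshot. We then add light demand points that shorten these steps and prescribe some derivatives of $T$. The first lemma identifies derivatives that can be prescribed freely.

**Lemma 3.** *Let $D_1,D_2$ be homogeneous differential operators of order $\nu\ge1$ with constant coefficients, either of which may be zero. Assume one of the following:*

*(a) $\nu=1$;*

*(b) $\nu=2$ and $D_2=0$;*

*(c) $\nu\ge2$, and both operators are multiples of $\partial_1^\nu$.*

*If $\Gamma=D_1\kappa_1+D_2\kappa_2$ is nonnegative off the axes, then $D_1=D_2=0$.*

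**Proof.** (a) The function $\Gamma$ is odd, so it vanishes. Write $\Gamma=\partial_1F_1+\partial_2F_2$, where $F_1,F_2$ are linear combinations of $\kappa_1,\kappa_2$. The first term is odd in $u_1$ and the second is even, so both vanish. Since $F_1,F_2$ tend to zero at infinity, they vanish too. Finally, $\kappa_1$ and $\kappa_2$ are linearly independent because $q>0$.

(b) Let $\psi(s)=(1+|s|^p)^{-(q+1)/p}$. It is $C^2$ on $\mathbb R$, with $\psi'(0)=\psi''(0)=0$. For $u_1>0$ we have $\kappa_1(u)=\psi(u_2/u_1)/u_1$. Hence, at $u=(1,s)$,

$$\partial_2^2\kappa_1=\psi'',\qquad\partial_1\partial_2\kappa_1=-(s\psi)'',\qquad\partial_1^2\kappa_1=(s^2\psi)''.$$

Thus $\Gamma(1,s)=(Q\psi)''$, where $Q$ is a polynomial of degree at most two whose coefficients are, up to sign, those of $D_1$. The function $(Q\psi)'$ is nondecreasing and is $O(|s|^{-q})$ as $s\to\pm\infty$. So it vanishes, and $Q$ is a multiple of $1/\psi$. Then $Q'(0)=Q''(0)=0$, so $Q$ is constant, and therefore zero.

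(c) For $s>0$ write $\Gamma(s,1)=(-1)^\nu F^{(\nu)}(s)$, with $F(s)=(c_1s^q+c_2)\psi(s)$. The function $F$ and all its derivatives tend to zero at infinity. Integrating repeatedly from infinity gives $F''\ge0$, $F'\le0$ and $F\ge0$.

The last inequality, for large $s$, gives $c_1\ge0$. Since $F(s)=c_2+c_1s^q+O(s^p)$ near zero and $F'\le0$, we must have $c_1=0$. Then $F'(0+)=0$. Together with $F''\ge0$ and $F'\le0$, this makes $F$ constant, so $c_2=0$. ∎

Now fix $R\ge1$ and integers

$$M\ge2/\alpha^2,\qquad n>1+Mp/q. \tag{10}$$

The route will be a set $Z$ of distinct points $g,g',z^0,\dots,z^n$, where $z^0=(0,0)$ and $z^1=(0,1)$. The successor $z^+$ of each $z\in Z$ is given by

$$g\to g'\to z^2,\qquad z^0\to z^1\to z^2\to\dots\to z^n\to z^0. \tag{11}$$

We write $\bar s_t(z)$ and $\bar T_t(z)$ for (2) and (3) with any demand point located at $z$ omitted.

**Lemma 4.** *There are a problem with six demand points and a route $Z$ such that:*

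*(i) $g$ is the weighted centroid of the demand points, and $W(0)>R\min W$;*

*(ii) $z^0$ is the only demand point in $Z$, and none of $z^2,\dots,z^n$ lies on a horizontal or vertical line through a demand point or through another point of $Z$;*

*(iii) $z_t^+$ lies strictly between $z_t$ and $\bar T_t(z)$ for all $z\in Z$ and $t=1,2$, except for $(z,t)=(z^0,1)$.*

**Proof.** Fix $0<\sigma\le1/4$ with $13R\sigma^q<1$, and put $\beta=10\sigma^{q+1}$, so that $\beta<\sigma$. The problem is

| point | $(-\sigma,0)$ | $(1,0)$ | $(0,0)$ | $(0,2)$ | $(\sigma,-\tau)$ | $(1/\tau,-1)$ |
|---|---|---|---|---|---|---|
| weight | $1$ | $\beta$ | $\theta$ | $\theta$ | $2\theta$ | $2(1-\tau)\theta$ |

We call the first two points heavy, and choose the remaining parameters in order.

*Choice of $\tau$.* On the horizontal axis, $\bar T_2$ involves only the last three points and does not depend on $\theta$. At $(\xi,0)$ with $-\sigma\le\xi\le0$, the last two points have $\kappa_2\le\tau^q/\sigma^{q+1}$ and $\kappa_2\le\tau$, respectively. So $\bar T_2(\xi,0)\to2$ uniformly as $\tau\to0$. Fix $\tau\in(0,1)$ with

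$$\bar T_2(\xi,0)>1,\qquad-\sigma\le\xi\le0. \tag{12}$$

*Choice of $z^2,\dots,z^n$.* The numerator of $T_2$, divided by $\theta$, does not depend on $\theta$. By (6) it is at most $1-2<0$ at $(\sigma,0)$. At the same point, the heavy points contribute $-\frac12+\beta/(1-\sigma)<0$ to the numerator of $T_1$.

Choose $z^2,\dots,z^n$ in $(0,\sigma)\times(0,1)$, strictly decreasing in both coordinates, and so close to $(\sigma,0)$ that both quantities remain negative. For small $\theta$ we then have $T_t(z^j)<0$. This gives (iii) at these points.

*Choice of $\theta$.* Let $x=(\xi,1)$ with $-\sigma\le\xi\le0$. By (2) and (6), the heavy points contribute at least

$$-2\sigma^{q+1}+\frac{\beta(1-\sigma)}{2(1+\sigma)}\ge\sigma^{q+1}$$

to $s_1(x)(T_1(x)-\sigma)$. Also $T_2(x)\to0$ uniformly as $\theta\to0$. So, for small $\theta$,

$$T_1(\xi,1)>\sigma>z_1^2,\qquad T_2(\xi,1)<z_2^2,\qquad-\sigma\le\xi\le0. \tag{13}$$

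The weights place the centroid on the horizontal axis, say $g=(g_1,0)$. As $\theta\to0$,

$$g_1\to\frac{\beta-\sigma}{1+\beta},\qquad s_1(g)(T_1(g)-g_1)\to\beta-1,\qquad W(-\sigma,0)\to\beta(1+\sigma).$$

We may therefore fix $\theta$ so that, in addition, $-\sigma<g_1<0$, $T_1(g)<g_1$ and $W(-\sigma,0)<13\sigma^{q+1}$. Since $W(0)\ge\sigma$, (i) follows.

Finally take $g'=(g_1',1)$ with $\max\{-\sigma,T_1(g)\}<g_1'<g_1$. Then (ii) holds. This choice and (12) give (iii) at $g$ and $z^0$, while (13) gives it at $g'$ and $z^1$. ∎

To each $z\in Z$ we attach a model map $\phi^z$ and a list of derivatives, in which the value counts as the derivative of order zero. Here $\delta=x-z$, and $|\delta|$ is its Euclidean length.

| $z$ | $\phi^z(x)$ | derivatives listed for coordinate $t$ |
|---|---|---|
| $g,\ g',\ z^1$ | $z^+$ | the value |
| $z^0$ | $z^+$ | the value, for $t=2$ only |
| $z^2$ | $z^++(\delta_1^2+\delta_2^2,\,0)$ | all of order $\le2$ for $t=1$; all of order $\le1$ for $t=2$ |
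| $z^3,\dots,z^{n-1}$ | $z^++(\delta_1,0)$ | $\partial_2$, and $\partial_1^i$ for $0\le i\le n$ |
| $z^n$ | $(\delta_1^M,0)$ | $\partial_2$, and $\partial_1^i$ for $0\le i\le n$ |

For a point $a$, form a vector $V(a)$ as follows. Its entries are, for all $z$ and $t$, the listed derivatives at $x=z$ of

$$x\mapsto\kappa_t(x-a)\,\big(a_t-\phi^z_t(x)\big), \tag{14}$$

followed by the two entries of $a-g$. For $a=0$ the entry belonging to $z^0$ is taken to be zero.

By (ii), $V$ is defined at the six demand points. It is also defined at every *admissible* point, meaning one that lies on no horizontal or vertical line through a point of $Z$.

Call a problem *tuned* if $\sum_iw_iV(a_i)=0$. In a tuned problem the centroid is $g$, we have $\bar T_2(0)=1$, and the listed derivatives of $s_t\cdot(T_t-\phi^z_t)$ vanish at each $z\ne z^0$.

**Lemma 5.** *For every $\omega>0$ there is a finite set $P$ of admissible points with the following property. For all large $L$, the problem of Lemma 4 becomes tuned after adding the four points $(\pm L,\pm L)$, each of weight $L^{-2}$, and suitable nonnegative weights on $P$ of total at most $\omega$.*

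**Proof.** Let $V^*=\sum_iw_iV(a_i)$, summed over the six points. Let $\mathcal A$ be the set of admissible points within distance 1 of $Z$. Let $\mathcal C$ be the convex set of finite sums $\sum w_aV(a)$ with $a\in\mathcal A$, $w_a\ge0$ and $\sum w_a\le\omega$. We claim that $-V^*$ is an interior point of $\mathcal C$.

If not, some nonzero linear functional $\ell$ satisfies $\ell\ge-\ell(V^*)$ on $\mathcal C$. In particular,

$$\ell(V^*)\ge0,\qquad\ell(V(a))\ge-\ell(V^*)/\omega\quad\text{for }a\in\mathcal A. \tag{15}$$

Suppose that $\ell$ involves an entry belonging to $z\in Z$, and let $\nu$ be the highest order of such an entry. Put $a=z-su$, where $u$ is off the axes and $s\downarrow0$. Then $a\in\mathcal A$ for small $s$, and by (ii) all entries not belonging to $z$ stay bounded. By homogeneity,

$$s^{\nu+1}\ell(V(a))\ \to\ \sum_t(z_t-z_t^+)\,D_t\kappa_t(u), \tag{16}$$

where $D_t$ collects the derivatives of order $\nu$ that $\ell$ applies at $(z,t)$. By (15) the limit is nonnegative.

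If $\nu\ge1$, then $z$ is one of $z^2,\dots,z^n$, and both factors $z_t-z_t^+$ are nonzero. The table puts us in one of the cases of Lemma 3, which gives a contradiction. Thus $\ell$ involves only the centroid entries and the values, the latter with coefficients $\ell_{z,t}$. Letting $u$ approach the $t$th axis in (16) gives

$$\ell_{z,t}\,(z_t-z_t^+)\ge0.$$

The corresponding entry of $V^*$ is $\bar s_t(z)(\bar T_t(z)-z_t^+)$. By (iii), it is nonzero and has the sign opposite to $z_t-z_t^+$. The centroid entries of $V^*$ vanish. Hence $\ell(V^*)\le0$, with equality only if all $\ell_{z,t}$ are zero.

By (15), equality holds. So $\ell(V(a))$ is a linear function of $a-g$ that is nonnegative on $\mathcal A$. This forces $\ell=0$, and the claim follows.

Choose a simplex with vertices in $\mathcal C$ that contains $-V^*$ in its interior, and let $P$ consist of the points used to represent its vertices. Since $V(\pm L,\pm L)=O(L)$, the four corners contribute a vector $V_L=O(1/L)$. For large $L$ the point $-V^*-V_L$ lies in the simplex, which supplies the required weights. ∎

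Denote the resulting problem by $I_L$. Since $P\subset\mathcal A$, the added points increase the cost at any fixed location by $O(\omega+1/L)$. We fix $\omega$ so small that $W(0)>R\min W$ holds in $I_L$ for all large $L$.

The set $P$ is now fixed, and its weights are bounded. Near $Z$, the contributions of the corners to (2) and (3) tend to zero with all their derivatives. The denominators are at least those of the six-point problem. Consequently the following estimates hold for small $\delta=x-z$, with constants and neighborhoods independent of $L$:

$$T(x)=z^++O(|\delta|^\alpha),\qquad z=g,\ g',\ z^1; \tag{17}$$

$$T(x)=z^++\big(|\delta|^2+O(|\delta|^3),\ O(|\delta|^2)\big),\qquad z=z^2; \tag{18}$$

$$T(x)=\phi^z(x)+O\big(|\delta_1|^{n+1}+|\delta_2|\,|\delta|\big),\qquad z=z^3,\dots,z^n. \tag{19}$$

The first is Hölder continuity, and the other two follow from Taylor's formula. Near the origin we have

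$$T(x)=z^1+O(|x_1|^\alpha)\qquad\text{if }x_1\ne0\text{ and }|x_2|^q\le|x_1|^p. \tag{20}$$

To see this, note that the numerator of $T_1$ is bounded, while $s_1(x)\ge\theta/(2|x_1|)$ by (6). In $s_2(x)(T_2(x)-1)$, the origin contributes $-\theta\kappa_2(x)=O(|x_1|)$. The sum of the other terms is Hölder continuous and vanishes at $x=0$. Since $s_2$ is bounded below, (20) follows.

**Lemma 6.** *There are $\rho\in(0,\frac12)$ and $\varepsilon_0>0$, independent of $L$, with the following property. Suppose that a run for $I_L$, with $0\le\varepsilon\le\varepsilon_0$, is at Euclidean distance $d\le\rho$ from $z^2$. Then $n-1$ steps later it is within $O(d^{2M})$ of the origin. If it is not then at the origin, we have $\varepsilon\le5d^{2M}$, and after two more steps the run is within $d^2$ of $z^2$.*

**Proof.** Put $r=d^2$. The symbol $o(\cdot)$ refers to $(r,\varepsilon)\to0$. We claim that, for $3\le j\le n$, the deviation $\delta$ from $z^j$ after $j-2$ steps satisfies

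$$\delta_1=r(1+o(1))+O(\varepsilon),\qquad\delta_2=O(r^{j-2}+\varepsilon). \tag{21}$$

For $j=3$ this follows from (18) and (4). If (21) holds at $z^j$, the remainder in (19) is $O(r^{j-1})+o(\varepsilon)$. For $j<n$ this gives (21) at $z^{j+1}$.

Since $n-1>M\ge2$, the same remainder bound at $z^n$ shows that the next value $y$ of $T$ satisfies

$$y_1=r^M(1+o(1))+o(\varepsilon),\qquad y_2=O(r^{n-1})+o(\varepsilon). \tag{22}$$

Let $x$ be its rounded value. If $x_t\ne0$, then $\varepsilon\le4|y_t|$ by (5), so the term $o(\varepsilon)$ in the formula for $y_t$ can be absorbed into the left side.

It follows that $x_2=O(r^{n-1})$ in every case. Moreover, $x_2\ne0$ implies $r>0$ and $\varepsilon=O(r^{n-1})=o(r^M)$, and then $x_1\ne0$ by (22) and (5). Hence either $x=0$, or $x_1\ne0$ and

$$\tfrac12r^M\le x_1\le5r^M,\qquad\varepsilon\le5r^M.$$

In the second case $|x_2|^q\le|x_1|^p$ for small $r$, because $(n-1)q>Mp$. By (20) and (17), two steps later the distance from $z^2$ is $O(r^{M\alpha^2})$, rounding included. By (10) this is $O(r^2)$, which is at most $r$ when $\rho$ is small. ∎

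The main result now follows.

**Theorem 7.** *Let $p>2$, $0<\gamma<1$ and $R\ge1$. There is a planar problem, with a demand point at the origin and with a square as the convex hull of its demand points, such that*

$$W(0)>R\min W.$$

*There are also an open subset $G$ of the square and an integer $b_0$ with the following properties. The set $G$ has relative area greater than $1-\gamma$ and contains the weighted centroid. For all $x^0\in G$:*

*(a) the origin is a cluster point of the exact sequence;*

*(b) every run with $b\ge b_0$ places stops at the origin within $C_p\log b$ iterations, where $C_p$ depends only on $p$.*

**Proof.** We use $I_L$, whose convex hull is $[-L,L]^2$ for large $L$. By (17) there is a disc $U$ about $g$, independent of $L$, from which every run with small $\varepsilon$ comes within $\rho$ of $z^2$ in two steps. Let $U'$ be the concentric open disc of half the radius, and put

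$$G=U'\cup\{x\in(-L,L)^2\setminus S:\ T(x)\in U'\}.$$

For small $\varepsilon$, every run from $G$ comes within $\rho$ of $z^2$ in at most three steps.

By Lemma 6, after $i$ further circuits of $n+1$ steps the run has either stopped at the origin or is within $2^{-2^i}$ of $z^2$. Its distance from the origin during successive circuits therefore tends to zero, which gives (a). A circuit begun at distance $d$ can avoid the origin only if $2^{-b}\le5d^{2M}$. So there are $O(\log b)$ circuits. Since $n$ depends only on $p$, this gives (b).

It remains to estimate the area of $G$. Fix $y\in(-1,1)^2$ off the axes, and let $L\to\infty$. For each demand point $a$ other than a corner, $L\kappa_t(Ly-a)\to\kappa_t(y)>0$. After multiplication by $L$, the corners contribute $O(1/L)$ to the numerator and the denominator of $T_t(Ly)$. The centroid of the other demand points tends to $g$. Hence $T(Ly)\to g$.

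By dominated convergence, the relative area of $G$ tends to one. It suffices to take $L$ large. ∎

## 4. CONCLUSIONS

Draw a starting point uniformly from the convex hull of a noncollinear planar problem. Consider the probability that the rounded Weiszfeld procedure stops at a nonoptimal demand point, and take its upper limit as the precision increases. By Proposition 1 and [8], this limit is zero for every problem when $1\le p\le2$. By Theorem 7, its supremum over problems is one for every $p>2$. In that range, neither a random start nor the centroid start guarantees a bounded ratio to the optimal cost, however many places are carried.

The weights in Theorem 7 solve exact equations, and we have not estimated the number of demand points required. Theorem 2 is explicit, but it requires $p>3$ and makes no claim about the cost ratio. Neither result concerns randomly generated problems, so there is no conflict with the experiments in [8]. We leave open whether the limiting probability can equal one for a single problem.
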